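# On robust continua of competitive equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the generic local uniqueness of competitive equilibria does not survive $C^1$-small changes of utility. Take any smooth exchange economy with at least six consumers and six goods, and any compact set of endowments that avoids a certain closed null set. After a suitable, arbitrarily $C^1$-small perturbation, which leaves the utilities strictly quasiconcave with positive gradients, each of these endowments has an arc of equilibria along which prices and welfare change. We also find how large the equilibrium set can be. If $m$ consumers trade $\ell$ goods and have continuous utilities without Clarke critical points, then for almost every endowment the equilibrium prices have Hausdorff dimension at most $\min\{m-1,(\ell-1)/2\}$. This bound is sharp for all $m,\ell\ge2$.

## 1 Introduction

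Convex preferences need not have a concave representation, as de Finetti [7] and Fenchel [9] discovered. Consumer theory therefore needs a differential calculus for functions that are only quasiconcave. Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio [3] develop its first-order part. For a continuous quasiconcave function, they show that the Clarke superdifferential generates the Greenberg-Pierskalla superdifferential whenever it is nonempty and misses the origin. They also obtain an envelope formula and a general Roy's identity.

These results concern one consumer. In a market, the chief return on differentiability is Debreu's theorem [5]: with smooth preferences, all endowments outside a closed null set have finitely many equilibria. We ask how much of this determinacy follows from first-order regularity.

Our main result, Theorem 1, shows that first-order regularity does not even exclude a robust continuum of equilibria. Start from any smooth economy with $m\ge6$ consumers and $\ell\ge6$ goods, and from any compact set of endowments outside a closed null set. We perturb the utilities, as little as desired in the $C^1$ norm, so that *every* endowment in this set has an arc of equilibria with distinct utility profiles. The perturbed utilities are strictly quasiconcave and have positive gradients. Each of their indifference surfaces is $C^2$ with nonzero curvature, and Roy's identity holds everywhere. In large economies the arc can be replaced by a continuum whose topological dimension is at least a fixed fraction of $\min\{m,\ell\}$.

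Section 4 identifies what remains of Debreu's theorem. Suppose that the utilities are continuous and that their Clarke superdifferentials miss the origin. By Theorem 2, for almost every endowment the equilibrium prices and the equilibrium utility profiles have Hausdorff dimensions at most
$$\min\Big\{m-1,\frac{\ell-1}{2}\Big\}\qquad\text{and}\qquad\frac{\min\{m,\ell\}-1}{2},$$
respectively. Theorem 3 shows that both values are attained on sets of endowments of positive measure, for all $m,\ell\ge2$ and arbitrarily near any smooth economy.

### 1.1 Related literature

Debreu [5, 6] assumes that demand is continuously differentiable. Rader [19] and Shannon [20] weaken this assumption, in particular to locally Lipschitz demand. Páscoa and Werlang [18] prove generic local uniqueness for concave utilities whose bordered Hessian determinant vanishes only on a null set. Shannon and Zame [21] treat quadratically concave utilities with infinitely many goods. Toda and Walsh [22] survey recent work on multiplicity. Theorem 2 has a weaker conclusion than these determinacy results, but it needs no concavity, curvature or differentiability.

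In the negative direction, Mas-Colell [14] shows that any nonempty compact set of positive prices is the equilibrium set of some economy. That result concerns a single endowment. Continua that persist on open sets of endowments are known with overlapping generations (Kehoe and Levine [12]) and with incomplete markets of nominal assets (Balasko and Cass [2], Geanakoplos and Mas-Colell [10]). We know of no earlier example in a finite convex economy with complete markets, and of no earlier sharp dimension bound.

Our proofs borrow several ideas. Correcting errors by ever faster waves goes back to Nash [17]. The periodic sets in Lemma 2 are instances of the reflection construction of Davis [4]. Wilson's dimension-raising maps with connected fibers [23] are a topological precedent for Theorem 1. The change of variables in Theorem 2 is Minty's [16], and Theorem 3 adapts the usual analysis of Weierstrass-type functions (see [8]).

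## 2 Preliminaries

There are $m\ge2$ consumers and $\ell\ge2$ goods, and we put $n=\ell-1$. The last good is the numeraire, so prices are $p=(q,1)$ with $q\in\mathbb R^n_{++}$. The first $n$ coordinates of $x\in\mathbb R^\ell$ are denoted by $\hat x$. Vectors carry the Euclidean norm, matrices carry the operator norm, and $\mathbf e_i$ is the $i$-th coordinate vector. The cosine of a vector is taken coordinatewise.

### 2.1 Economies

A *profile* $u=(u_1,\dots,u_m)$ consists of utility functions on $\mathbb R^\ell_{++}$. Endowments $\omega=(\omega_1,\dots,\omega_m)$ range over $\Omega=\mathbb R^{\ell m}_{++}$. An *equilibrium* is a pair $(q,x)$ such that $\sum_i x_i=\sum_i\omega_i$ and each $x_i$ maximizes $u_i$ subject to $\langle p,x_i\rangle\le\langle p,\omega_i\rangle$. All budget constraints then hold with equality. We denote by $P(\omega)$ the set of equilibrium prices $q$, and by $U(\omega)$ the set of equilibrium utility profiles $(u_i(x_i))_i$.

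**Definition 1** *A function $u:\mathbb R^\ell_{++}\to\mathbb R$ is* admissible *if*

*(a) it is $C^1$ and all its partial derivatives are positive;*

*(b) it is strictly quasiconcave and its superlevel sets are closed in $\mathbb R^\ell$;*

*(c) each of its level sets is a $C^2$ hypersurface with nonzero Gaussian curvature.*

*It is* smooth *if it is admissible and $C^\infty$.*

Let $u$ be smooth, with range $I$. Its expenditure function is $e(q,s)=\min\{\langle p,x\rangle:u(x)\ge s\}$. We recall three standard facts (see [1] and [15]).

1. The function $e$ is $C^\infty$ on $\mathbb R^n_{++}\times I$, with $\nabla_q^2e$ negative definite and $\partial_se>0$. Moreover, $e(q,\cdot)$ maps $I$ onto $(0,\infty)$, and its inverse is the indirect utility $v(q,\cdot)$.
2. The compensated demand $H_e=(\nabla_qe,\ e-\langle q,\nabla_qe\rangle)$ is a diffeomorphism of $\mathbb R^n_{++}\times I$ onto $\mathbb R^\ell_{++}$.
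3. For a smooth profile, every endowment has an equilibrium. The pairs $(\omega,q)$ with $\omega$ in a given compact set and $q\in P(\omega)$ form a compact set.

We perturb expenditure functions and recover utilities by quasiconvex duality. The next lemma places no condition on the mixed derivative $\partial_s\nabla_qe$, that is, on income effects.

**Lemma 1** *Let $u^0$ be smooth, with expenditure function $e^0$, and let $X$ be a compact subset of $\mathbb R^n_{++}\times I$. Let $\psi$ be a $C^1$ function that vanishes off $X$ and has a continuous Hessian $\nabla_q^2\psi$. Suppose that $\psi$, $\nabla\psi$ and $\nabla_q^2\psi$ are bounded by $\varepsilon$.*

*If $\varepsilon$ is small enough, there is an admissible $u$ whose indirect utility $v(q,\cdot)$ is the inverse of $e(q,\cdot)$, where $e=e^0+\psi$, and whose demand at $(q,w)$ is $H_e(q,v(q,w))$. Moreover, $\|u-u^0\|_{C^1}\to0$ as $\varepsilon\to0$.*

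**Proof** For small $\varepsilon$, the matrix $\nabla_q^2e$ is negative definite, $\partial_se>0$, and $H_e$ takes values in $\mathbb R^\ell_{++}$. The inverse $v$ is then well defined and $C^1$.

If $x=H_e(q,s)$, strict concavity gives
$$\langle p',x\rangle=e(q,s)+\langle q'-q,\nabla_qe(q,s)\rangle>e(q',s)\qquad\forall q'\ne q.\tag{1}$$
Thus $q$ is the only minimizer of $q'\mapsto v(q',\langle p',x\rangle)$, and the minimum is $s$. In particular, $H_e$ is injective. The map $H_e\circ H_{e^0}^{-1}$ is therefore a continuous injection of $\mathbb R^\ell_{++}$ into itself, and it is the identity off a compact set. It is proper, and it is open by invariance of domain. Hence it is a homeomorphism onto $\mathbb R^\ell_{++}$.

Write $H_e^{-1}(x)=(q(x),u(x))$, so that
$$u(x)=\min_{q'}v(q',\langle p',x\rangle).$$
The minimizer is continuous in $x$. The envelope theorem then shows that $u$ is $C^1$, with
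$$\nabla u(x)=\frac{(q(x),1)}{\partial_se(q(x),u(x))}.$$
Off the compact set $H_{e^0}(X)$ we have $u=u^0$, so superlevel sets are closed in $\mathbb R^\ell$. On that compact set, $H_e^{-1}\to H_{e^0}^{-1}$ uniformly as $\varepsilon\to0$. This gives the $C^1$ convergence.

By (1), every bundle other than $H_e(q,s)$ with utility at least $s$ costs more than $e(q,s)$ at prices $p$. This proves strict quasiconcavity and the formula for demand. Finally, $q\mapsto y=\nabla_qe(q,s)$ is a $C^1$ diffeomorphism onto an open set. Over that set, the level set $\{u=s\}$ is the graph of a function of $y$ with gradient $-q$. This function is $C^2$, with positive definite Hessian $-(\nabla_q^2e)^{-1}$. ∎

### 2.2 Waves

Fix an integer $k$ with $1\le k\le\min\{m,\ell\}-1$. Only consumers $1,\dots,k$ will be perturbed.

**Definition 2** *A* system of waves *is a countable family of pairs $(W_j,\tau_j)$, where $W_j$ is a nonzero $n\times k$ matrix and $0<\tau_j\le1$. Its* size *is $\sum_j\|W_j\|/\sqrt{\tau_j}$. We set $V_j=\sqrt{\tau_j}\,W_j/\|W_j\|$.*

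The next proposition inserts any small system of waves into the equilibrium equations, for many endowments at once.

**Proposition 1** *For each smooth profile $u^0$ there is a closed null subset $N$ of $\Omega$ with the following property. Given $k$ and a compact $K\subseteq\Omega\setminus N$, there are constants $\Lambda\ge1$ and $r_0>0$ such that every system of waves of small enough size determines an admissible profile $u$. This profile tends to $u^0$ in the $C^1$ norm as the size tends to zero.*

*For each $\omega\in K$ there are $s^*\in\mathbb R^k$ and $\Lambda$-Lipschitz maps $Q$ and $f$ on $\mathbb R^k\times\mathbb R^{n-k}$, with values in $\mathbb R^n$ and $\mathbb R^k$ respectively, such that:*

*(a) $f(s^*,0)=0$;*

*(b) $Q$ is bi-Lipschitz on the closed ball $B$ with center $(s^*,0)$ and radius $r_0$;*

*(c) if $(s,y)\in B$ solves*
$$\big(f(s,y),\,y\big)=\sum_jW_j\cos\frac{s+V_j^{\top}Q(s,y)}{\tau_j},\tag{2}$$
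*then $Q(s,y)$ is an equilibrium price of $(u,\omega)$ at which consumers $1,\dots,k$ have utilities $s$.*

**Proof** The argument has three steps.

(i) *The set $N$.* Given $\omega$, define
$$S_i^0(q)=v_i^0(q,\langle p,\omega_i\rangle),\qquad Z^0(q)=\sum_{i=1}^m\big[\hat\omega_i-\nabla_qe_i^0(q,S_i^0(q))\big],\tag{3}$$
and let $\Psi^0=(S_1^0,\dots,S_k^0,Z_{k+1}^0,\dots,Z_n^0)$. The equilibrium prices of $u^0$ are the zeros of $Z^0$. Let $N$ consist of the endowments that have an equilibrium price at which $DZ^0$, or $D\Psi^0$ for some $k$, is singular. This set is closed by fact 3.

Let $z_i$ be the $i$-th summand of $Z^0$, the net supply of consumer $i$. Roy's identity gives
$$\nabla S_i^0=\frac{z_i}{\partial_se_i^0},\qquad DZ^0=M-\sum_i(\partial_s\nabla_qe_i^0)(\nabla S_i^0)^{\top},$$
where $M=-\sum_i\nabla_q^2e_i^0$ is positive definite. At an equilibrium with utilities $s_1,\dots,s_m$ we have $\sum_iz_i=0$ and
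$$\omega_i=H_{e_i^0}(q,s_i)+(z_i,-\langle q,z_i\rangle).$$
So $\omega$ is a smooth function of the $\ell m$ real parameters $(q,s_1,\dots,s_m,z_1,\dots,z_{m-1})$.

For fixed $q$ and $s_1,\dots,s_m$, the determinants of $DZ^0$ and $D\Psi^0$ are polynomials in $z_1,\dots,z_{m-1}$. Take $z_i=t\mathbf e_i$ for $i\le k$ and $z_i=0$ for $k<i<m$. The determinants become
$$\det M+O(t)\qquad\text{and}\qquad\frac{t^k\,(\det M'+O(t))}{\prod_{i\le k}\partial_se_i^0},$$
where $M'$ is the lower right block of $M$ of order $n-k$. Neither polynomial is zero. Hence $N$ lies in the image of a null set under a smooth map between spaces of equal dimension, and so it is null.

(ii) *The profile.* The pairs $(\omega,q^0)$ with $\omega\in K$ and $Z^0(q^0)=0$ form a compact set. On this set the least singular values of $DZ^0$ and $D\Psi^0$ exceed some $\gamma>0$. Choose $r_1>0$ so small that the closed balls $B(q^0,r_1)$ stay in a compact subset of $\mathbb R^n_{++}$, and that on each of them both derivatives stay within $\gamma/4$ of their values at the center. Let $\chi_i$ be a smooth cutoff function with compact support in the domain of $e_i^0$. We take it equal to $1$ on a neighborhood of all the points $(q,S_i^0(q))$ that arise from these balls.

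Put $a_j=\|W_j\|/\sqrt{\tau_j}$ and $\varepsilon=\sum_ja_j$. For $i\le k$ and scalar $s$, let
$$\xi_i(q,s)=\sum_ja_j\tau_j\sin\frac{s+\langle V_j\mathbf e_i,q\rangle}{\tau_j},$$
and let $\xi_i=0$ for $i>k$. Since $\|V_j\|^2=\tau_j\le1$, the series for $\xi_i$, $\partial_s\xi_i$, $\nabla_q\xi_i$ and $\nabla_q^2\xi_i$ converge uniformly and are bounded by $\varepsilon$. Also,
$$\nabla_q\xi_i(q,s)=\sum_jW_j\mathbf e_i\cos\frac{s+\langle V_j\mathbf e_i,q\rangle}{\tau_j}.\tag{4}$$
Lemma 1, applied to $e_i=e_i^0+\chi_i\xi_i$, gives the profile $u$.

(iii) *The equations.* Let $S_i(q)=v_i(q,\langle p,\omega_i\rangle)$. Define $Z$ and $\Psi$ like $Z^0$ and $\Psi^0$, with $S_i$ in place of $S_i^0$ but with the *unperturbed* $e_i^0$ in (3). We have $\nabla S_i=(\hat\omega_i-\nabla_qe_i)/\partial_se_i$. So, as $\varepsilon\to0$, the maps $S_i,Z,\Psi$ converge to $S_i^0,Z^0,\Psi^0$ in $C^1(B(q^0,r_1))$, uniformly in $(\omega,q^0)$.

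For small $\varepsilon$, therefore, $DZ$ and $D\Psi$ stay within $\gamma/2$ of $DZ^0(q^0)$ and $D\Psi^0(q^0)$ on this ball. Both maps are then bi-Lipschitz with uniform constants, and their images contain balls of a fixed radius about $Z(q^0)$ and $\Psi(q^0)$. Since $Z(q^0)\to0$, the map $Z$ has a zero $q^*$ that tends to $q^0$. Write $\Psi(q^*)=(s^*,0)$. The image of $\Psi$ contains a closed ball $B$ about this point, of a fixed radius $r_0$.

On $B$ put $Q=\Psi^{-1}$ and $f=(Z_1,\dots,Z_k)\circ Q$. Extend both maps by composing them with the nearest-point projection onto $B$. Then (a) and (b) hold.

For small $\varepsilon$, the cutoffs equal $1$ near the points $(q,S_i(q))$. By Lemma 1, the first $n$ markets clear at $q\in B(q^0,r_1)$ exactly when
$$Z(q)=\sum_{i\le k}\nabla_q\xi_i(q,S_i(q)).$$
By (4), this is equation (2) when $q=Q(s,y)$ with $(s,y)\in B$. The last market clears by Walras' law. ∎

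### 2.3 Neighborly subspaces

**Definition 3** *A linear subspace $\Pi$ of $\mathbb R^k$ is $d$*-neighborly *if, for every set $T$ of at most $d$ indices and all signs $(\epsilon_i)_{i\in T}$, some $w\in\Pi$ has $w_i=\epsilon_i$ for $i\in T$ and $|w_i|<1$ for $i\notin T$.*

Vectors $v_1,\dots,v_k$ that span $\mathbb R^c$ define the $c$-dimensional subspace $\Pi=\{(\langle v_i,z\rangle)_i:z\in\mathbb R^c\}$. We need two examples with $k=2c+1$.

1. Five pairwise nonparallel unit vectors in the plane give a $1$-neighborly subspace with $c=2$ and $k=5$. It suffices to take $z=\pm v_i$, or $z=0$ when $T$ is empty.
2. Linial and Novik [13] prove that there is an absolute constant $\gamma_0>0$ with the following property. If $k>c$ and $d\le\gamma_0c/(1+\log(k/c))$, some $c$-dimensional polytope with $2k$ vertices $\pm v_1,\dots,\pm v_k$ is such that any $d$ or fewer vertices, no two of them antipodal, form the vertex set of a face. The linear functionals that expose these faces show that $\Pi$ is $d$-neighborly. Hence there are $d$-neighborly subspaces with $k=2c+1<C_0d$, where $C_0$ is an absolute constant.

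Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The next lemma says that a certain periodic zero set passes near every $d$-parameter family of points, and that it still does so after a small Lipschitz perturbation.

**Lemma 2** *Let $A$ be a $(k-c)\times k$ matrix with orthonormal rows and $d$-neighborly kernel, and let $D=2+\pi\sqrt k$. There is $\kappa\in(0,1)$ with the following property. Let $\sigma:\mathbb B\to\mathbb R^k$ be continuous. Let $G:\mathbb R^k\to\mathbb R^{k-c}$ have components that are $\kappa$-Lipschitz, and bounded in absolute value by $\kappa$ on $\sigma(\mathbb B)$. Then some continuous $\sigma':\mathbb B\to\mathbb R^k$ satisfies*
$$|\sigma'-\sigma|\le D\qquad\text{and}\qquad A\cos\sigma'+G(\sigma')=0.$$

**Proof** Choose one vector $w$ for each pair $(T,\epsilon)$ in Definition 3, and let $\Pi_0$ be the convex hull of these finitely many vectors. It is a compact subset of $\ker A\cap[-1,1]^k$. Each point of $\Pi_0$ has at most $d$ coordinates equal to $\pm1$, because such a coordinate is shared by every vector that has positive weight in the combination. Put $\Gamma(\theta)=A\cos\theta$ and $\mathcal Z=\{\theta:\cos\theta\in\Pi_0\}$, so that $\Gamma=0$ on $\mathcal Z$.

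(i) We move $\sigma$ into $\mathcal Z$. Approximate $\sigma$ by a polynomial map. Its projection on any $d+1$ coordinates has a null image. After a small generic translation we therefore obtain a map $\bar\sigma$, with $|\bar\sigma-\sigma|\le1$, for which every set
$$T(t)=\{i:\bar\sigma_i(t)\in\pi\mathbb Z\}$$
has at most $d$ elements.

For each $t$, some $w^t\in\Pi_0$ agrees with $\cos\bar\sigma(t)$ on $T(t)$. If $t'$ is near $t$, then $T(t')\subseteq T(t)$ and $\bar\sigma_i(t')=\bar\sigma_i(t)$ for $i\in T(t')$. So $w^t$ also agrees with $\cos\bar\sigma(t')$ on $T(t')$. A partition of unity yields a continuous $w:\mathbb B\to\Pi_0$ with $w_i(t)=\cos\bar\sigma_i(t)$ for all $i\in T(t)$.

When $\bar\sigma_i(t)\in[\nu\pi,(\nu+1)\pi]$ with $\nu\in\mathbb Z$, let $\tilde\sigma_i(t)$ be the point of this interval whose cosine is $w_i(t)$. If $\bar\sigma_i(t)$ is the common endpoint of two intervals, both definitions return that endpoint. Thus $\tilde\sigma$ is continuous and takes values in $\mathcal Z$, and $|\tilde\sigma-\sigma|\le D-1$.

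(ii) We show that $D\Gamma(\theta)$ is onto for $\theta\in\mathcal Z$. The set $T=\{i:\sin\theta_i=0\}$ has at most $d$ elements, and the range of $D\Gamma(\theta)$ is the image under $A$ of the vectors that vanish on $T$. By neighborliness, $\ker A$ projects onto $\mathbb R^T$. Hence this image is the whole range of $A$.

The set $\mathcal Z$ is closed and periodic. The right inverse $J=D\Gamma^\top(D\Gamma\,D\Gamma^\top)^{-1}$ is therefore continuous on $\mathcal Z$ and bounded there by some $M\ge1$.

(iii) Put $r=1/(4M^2)$. For $t\in\mathbb B$ and $\theta=\tilde\sigma(t)$, consider
$$\Phi_t(h)=h-\Gamma(\theta+J(\theta)h)-G(\theta+J(\theta)h),\qquad|h|\le r.$$
Since $D\Gamma$ is $1$-Lipschitz, the Lipschitz constant of $\Phi_t$ is at most $M^2r+\sqrt k\,\kappa M$. Also, $|\Phi_t(0)|\le\sqrt k\,\kappa D$. Choose $\kappa$ so small that these two bounds are at most $1/2$ and $r/2$. Then $\Phi_t$ is a contraction of the ball, and its fixed point $h(t)$ is continuous in $t$. The map $\sigma'=\tilde\sigma+J(\tilde\sigma)h$ has the required properties. ∎

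## 3 Main result

We can now construct economies whose continua of equilibria survive all small changes of endowments.

**Theorem 1** *Let $m,\ell\ge6$ and let $u^0$ be a smooth profile. There is a closed null subset $N$ of $\Omega$ with the following property. For every compact $K\subseteq\Omega\setminus N$ and every $\eta>0$, there is an admissible profile $u$ with $\|u-u^0\|_{C^1}<\eta$ such that, for all $\omega\in K$, the set $P(\omega)$ contains an arc whose distinct points yield distinct utility profiles.*

*Moreover, there is an absolute constant $C_0$ such that, if $d\geq1$ and $\min\{m,\ell\}\ge C_0d$, then $u$ can be chosen so that, for all $\omega\in K$, both $P(\omega)$ and $U(\omega)$ contain compact path-connected sets of topological dimension at least $d$.*

Some restriction on $m$ and $\ell$ is necessary: by Corollary 2 below, the conclusion fails with two consumers or two goods.

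The number six arises as follows. We must solve $k$ equations in $k$ unknowns along a whole path. One wave solves only $k-2$ of them, which leaves two dimensions in which the path can move. The two neglected equations change from one wave to the next, so each equation is neglected a fraction $2/k$ of the time. As a result, a wave of period $\tau$ needs an amplitude of roughly $\tau^{1-2/k}$. Proposition 1 allows amplitudes just below $\tau^{1/2}$, so $k=5$ is enough.

**Proof** Take $A$ as in Lemma 2, with $k=2c+1$. For the first assertion use the first example of Section 2.3, in which $d=1$ and $k=5$. For the second assertion use the second example. In both cases $k\le\min\{m,\ell\}-1$. Let $N$, $\Lambda$ and $r_0$ come from Proposition 1. We proceed in three steps.

(i) *The waves.* Put $C_1=2D/\kappa$. Since $c/k<1/2$, we can fix $b\ge8D+1$ such that
$$3C_1b^{\,c/k-1/2}\le1/2.$$
Let $\tau_j=\tau_0b^{-j}$, where $\tau_0>0$ is chosen below.

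Let $R_0=\{1,\dots,k\}$. For $j\ge1$, let $R_j\subseteq R_0$ consist of the residues of $(j-1)c+1,\dots,jc$ modulo $k$. These are the equations neglected at stage $j$. For $g\le k$, define $L_{g,0}=\Lambda$ and
$$L_{g,j}=\begin{cases}3C_1b\,L_{g,j-1}&\text{if }g\in R_{j-1},\\ 3C_1L_{g,j-1}&\text{otherwise,}\end{cases}\qquad\qquad\alpha_{g,j}=\frac{L_{g,j}\tau_j}{3}.$$
Then
$$\alpha_{g,j}\ge C_1L_{g,j-1}\tau_j\quad\text{for all }g,\qquad\alpha_{g,j}=C_1L_{g,j-1}\tau_{j-1}\quad\text{for }g\in R_{j-1}.\tag{5}$$

For $j\ge1$, define $W_j$ as follows. Its rows with index $g\in R_j$ or $g>k$ are zero. Its other $k-c$ rows are those of $A$, in their natural order, with the row in position $g$ multiplied by $\alpha_{g,j}$.

An index $g$ belongs to at most $2+cj/k$ of the sets $R_0,\dots,R_{j-1}$. Hence
$$L_{g,j}\sqrt{\tau_j}\le\Lambda(3C_1)^jb^{\,2+cj/k-j/2}\sqrt{\tau_0}\le\Lambda b^2\sqrt{\tau_0}\,2^{-j}.\tag{6}$$
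Since $\|W_j\|\le\max_g\alpha_{g,j}$, the system $(W_j,\tau_j)_{j\ge1}$ has size at most $\Lambda b^2\sqrt{\tau_0}$. Choose $\tau_0$ so small that Proposition 1 gives a profile $u$ within $\eta$ of $u^0$, and that $2\tau_0\le r_0$ and $\Lambda\sqrt{\tau_0}\le1/2$. None of these choices depends on $\omega$.

(ii) *The iteration.* Fix $\omega\in K$, with its $s^*$, $Q$ and $f$. The map $\Theta_j(s)=s+V_j^\top Q(s,0)$ differs from the identity by a $\tfrac12$-Lipschitz map. So it is a bijection of $\mathbb R^k$, and both $\Theta_j$ and its inverse are $2$-Lipschitz.

Ignore the last $n-k$ rows of the matrices $W_j$, which vanish, and put
$$F^j(s)=-f(s,0)+\sum_{l=1}^jW_l\cos\frac{\Theta_l(s)}{\tau_l}.$$
By induction, the component $F_g^j$ is $L_{g,j}$-Lipschitz, because $L_{g,j-1}+2\alpha_{g,j}/\tau_j\le L_{g,j}$. The maps $F^j$ converge uniformly to a continuous map $F$. If $F(s)=0$, then $(s,0)$ solves (2).

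We construct continuous maps $\sigma_j:\mathbb B\to\mathbb R^k$ such that
$$F_g^j\circ\sigma_j=0\quad\text{for }g\notin R_j,\qquad|F_g^j\circ\sigma_j|\le L_{g,j}\tau_j\quad\text{for }g\in R_j,\tag{7}$$
and such that $|\sigma_j-\sigma_{j-1}|\le2D\tau_j$ for $j\ge1$. The map $\sigma_0(t)=s^*+\tau_0(t,0)$ satisfies (7), since $f(s^*,0)=0$.

Suppose that $\sigma_{j-1}$ is given. By (5) and (7),
$$|F_g^{j-1}\circ\sigma_{j-1}|\le\kappa\,\alpha_{g,j}\qquad\forall g\le k.\tag{8}$$
Define
$$\sigma=\frac{\Theta_j\circ\sigma_{j-1}}{\tau_j},\qquad G_g(\theta)=\frac{F_g^{j-1}\big(\Theta_j^{-1}(\tau_j\theta)\big)}{\alpha_{g,j}}\quad\text{for }g\notin R_j.$$
By (5), the Lipschitz constant of $G_g$ is at most $2L_{g,j-1}\tau_j/\alpha_{g,j}\le\kappa$. By (8), $|G_g\circ\sigma|\le\kappa$. Let $\sigma'$ be given by Lemma 2, and put $\sigma_j=\Theta_j^{-1}(\tau_j\sigma')$.

Then $|\sigma_j-\sigma_{j-1}|\le2D\tau_j$. The equation $A\cos\sigma'+G(\sigma')=0$ is the first half of (7). If $g\in R_j$, then $F_g^j=F_g^{j-1}$. So (8) and (5) give
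$$|F_g^j\circ\sigma_j|\le\kappa\alpha_{g,j}+2DL_{g,j-1}\tau_j\le2\kappa\alpha_{g,j}\le L_{g,j}\tau_j,$$
which is the second half.

(iii) *The limit.* The maps $\sigma_j$ converge uniformly to a continuous map $\sigma_\infty$ with
$$|\sigma_\infty-\sigma_0|\le\frac{2D\tau_0}{b-1}\le\frac{\tau_0}{4}.\tag{9}$$
By (6) and (7), $F\circ\sigma_\infty=0$. The set $\Sigma=\sigma_\infty(\mathbb B)$ is compact and path-connected, and $\Sigma\times\{0\}\subseteq B$.

By Proposition 1, $s\mapsto Q(s,0)$ embeds $\Sigma$ in $P(\omega)$. The corresponding utility profile is continuous in $s$, and its first $k$ coordinates are $s$. So $\Sigma$ also embeds in $U(\omega)$.

If $d=1$, then $\sigma_\infty$ is a path whose endpoints are distinct by (9). Its image therefore contains an arc.

For general $d$, suppose that $\Sigma$ has topological dimension less than $d$. Then every continuous map from $\Sigma$ to $\mathbb R^d$ is a uniform limit of continuous maps that omit the origin [11, Theorem VI.1]. Apply this to the first $d$ coordinates of $(s-s^*)/\tau_0$. In view of (9), we obtain a continuous $h:\Sigma\to\mathbb R^d\setminus\{0\}$ with $|t-h(\sigma_\infty(t))|\le1/2$ on $\mathbb B$. By Brouwer's theorem, the map $t\mapsto t-h(\sigma_\infty(t))$ has a fixed point. At that point $h\circ\sigma_\infty$ vanishes, a contradiction. ∎

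Thus first-order regularity of individual choice is compatible with indeterminacy at nearly all endowments.

**Corollary 1** *Let $m,\ell\ge6$, let $\mu$ be an absolutely continuous probability on $\Omega$, and let $\eta>0$. Within $C^1$ distance $\eta$ of any smooth profile there is an admissible profile such that:*

*(i) each consumer satisfies Roy's identity at all prices and wealth levels;*

*(ii) on some open set of $\mu$-probability greater than $1-\eta$, every endowment has an arc of equilibria with distinct utility profiles.*

**Proof** Since $N$ is closed and null, we can choose $K$ in Theorem 1 so that its interior has probability greater than $1-\eta$. The indirect utilities given by Lemma 1 are $C^1$, with positive marginal utility of wealth. So (i) follows from [3, Proposition 4], or directly by differentiating $e(q,v(q,w))=w$. ∎

## 4 Extensions and refinements

### 4.1 An upper bound

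For a continuous function $u$ on $\mathbb R^\ell_{++}$, the Clarke lower derivative is
$$u^\downarrow(x;y)=\lim_{\varepsilon\downarrow0}\ \liminf_{x'\to x,\ t\downarrow0}\ \sup_{|y'-y|<\varepsilon}\frac{u(x'+ty')-u(x')}{t}.$$
The Clarke superdifferential $\partial_Cu(x)$ is the set of vectors $\xi$ such that $\langle\xi,y\rangle\ge u^\downarrow(x;y)$ for all $y$. The condition $0\notin\partial_Cu(x)$ is the nondegeneracy hypothesis in [3, Theorem 1]. Admissible functions satisfy it, since for them $\partial_Cu(x)=\{\nabla u(x)\}$.

This condition alone limits indeterminacy. We write $\dim_H$ for Hausdorff dimension.

**Theorem 2** *Let $u_1,\dots,u_m$ be continuous, with $0\notin\partial_Cu_i(x)$ for all $i$ and $x$. Then, for almost every $\omega\in\Omega$,*
$$\dim_HP(\omega)\le\min\Big\{m-1,\frac{\ell-1}{2}\Big\},\qquad\dim_HU(\omega)\le\frac{\min\{m,\ell\}-1}{2}.\tag{10}$$

**Proof** Fix an integer $R\geq 2$. Let $\mathcal E$ be the set of triples $(\omega,q,x)$ such that $(q,x)$ is an equilibrium for $\omega$ and all coordinates lie in $[1/R,R]$. Hausdorff dimension is countably stable, so it suffices to prove (10) for the equilibria in $\mathcal E$. We write $r=\sum_i\omega_i$. The letter $C$ denotes constants that do not depend on the small number $\delta>0$.

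(i) *Equilibria with similar utilities.* At each bundle $x$ there is a direction $y$ with $u_i^\downarrow(x;y)>0$. Take $\varepsilon=1$ in the definition of $u_i^\downarrow$ and use compactness. For all small $\delta$, every $x\in[1/R,R]^\ell$ is then within distance $C\delta$ of a bundle with utility greater than $u_i(x)+\delta$.

Suppose that two triples $(\omega,q,x)$ and $(\omega',q',x')$ in $\mathcal E$ satisfy $|u_i(x_i)-u_i(x_i')|\le\delta$ for all $i$. Some bundle within $C\delta$ of $x_i'$ is strictly preferred to $x_i$, and so it costs more than $x_i$ at prices $p$. The same holds with the two triples interchanged. Hence
$$\langle p,x_i-x_i'\rangle\le C\delta,\qquad\langle p',x_i'-x_i\rangle\le C\delta.\tag{11}$$
Together with the budget equalities, this gives
$$|\langle p',\omega_i-\omega_i'\rangle|\le C(\delta+|q-q'|).\tag{12}$$

(ii) *Cells.* Put two triples in the same *cell* if their utility profiles lie in the same cube of a grid of side $\delta$, and their vectors $\hat r-q$ lie in the same cube of a grid of side $\sqrt\delta$. There are at most $C\delta^{-m-n/2}$ cells.

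Take two triples in one cell. Adding all the inequalities (11) gives $\langle q-q',\hat r-\hat r'\rangle\le C\delta$. Therefore
$$|q-q'|^2+|\hat r-\hat r'|^2=|(\hat r-q)-(\hat r'-q')|^2+2\langle q-q',\hat r-\hat r'\rangle\le C\delta.\tag{13}$$
By (11), $\langle p',r-r'\rangle\ge-C\delta$ and $\langle p,r-r'\rangle\le C\delta$. By (13), these two numbers differ by at most $C\delta$. So
$$|\langle p',r-r'\rangle|\le C\delta.\tag{14}$$

Divide each cell into *subcells* according to the cube of a grid of side $\delta$ that contains $q$. By (13), there are at most $C\delta^{-m-n}$ subcells in all.

(iii) *Counting.* Fix a triple $(\omega',q',x')$ in a cell. On the space of endowments, use the linear coordinates
$$\hat r,\qquad\langle p',r\rangle,\qquad\big(\hat\omega_i,\langle p',\omega_i\rangle\big)_{i<m},$$
which preserve volume. By (12)–(14), the endowments that occur in the cell lie in a box of volume at most $C\delta^{n/2+1+(m-1)/2}$. In the same way, those that occur in a subcell lie in a box of volume at most $C\delta^{n/2+m}$.

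Let $\mathcal N_\delta(\omega)$ and $\mathcal N'_\delta(\omega)$ count the boxes of the first and second kind that contain $\omega$. Then
$$\int\mathcal N_\delta\,d\omega\le C\delta^{-(m-1)/2},\qquad\int\mathcal N'_\delta\,d\omega\le C\delta^{-n/2}.$$
Take $\delta=2^{-j}$. By Markov's inequality and the Borel-Cantelli lemma, almost every $\omega$ satisfies
$$\mathcal N_\delta(\omega)\le j^2\delta^{-(m-1)/2},\qquad\mathcal N'_\delta(\omega)\le j^2\delta^{-n/2}$$
for all large $j$.

Prices vary by at most $C\sqrt\delta$ in a cell and by at most $C\delta$ in a subcell. This gives the bounds $m-1$ and $n/2$ for prices. Utilities vary by at most $C\delta$ in both. This gives the bounds $(m-1)/2$ and $n/2$ for utilities. ∎

Topological dimension never exceeds Hausdorff dimension [11, Chapter VII]. So the linear growth in Theorem 1 is of the right order.

**Corollary 2** *Under the hypotheses of Theorem 2, for almost every $\omega$ the set $U(\omega)$ has topological dimension at most $(\min\{m,\ell\}-1)/2$. In particular, if $m=2$ or $\ell=2$, then $U(\omega)$ is totally disconnected for almost every $\omega$.*

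### 4.2 Sharpness

Neither bound in (10) can be lowered, even for admissible utilities near a given smooth profile.

**Theorem 3** *Let $m,\ell\ge2$, let $u^0$ be a smooth profile, and let $N$ be as in Proposition 1. For every compact $K\subseteq\Omega\setminus N$ and every $\eta>0$, there is an admissible profile $u$ with $\|u-u^0\|_{C^1}<\eta$ such that*
$$\dim_HP(\omega)\ge\min\Big\{m-1,\frac{\ell-1}{2}\Big\},\qquad\dim_HU(\omega)\ge\frac{\min\{m,\ell\}-1}{2}\qquad\forall\omega\in K.$$
*In particular, both bounds in (10) are equalities almost everywhere in $K$.*

We use the Poincaré-Miranda theorem: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces orthogonal to $\mathbf e_i$. Fast waves will split each solution into many, and slower waves will spread their prices apart.

**Proof** Put $k=\min\{m,\ell\}-1$ and $k'=\min\{k,n-k\}$. The two dimensions to be attained are $(k+k')/2$ and $k/2$.

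(i) *The waves.* Let $\rho_j=2^{-j^2}$ and
$$\tau_j=\rho_j^2,\qquad\lambda_j=\frac{\rho_{j-1}\rho_j}{j},\qquad\alpha_j=2^{-j}\rho_j,\qquad\beta_j=\frac{\alpha_j}{j},\qquad\nu_j=\Big\lfloor\frac{4^j}{j^2}\Big\rfloor.$$
We use the indices $j>J$, where $J$ is large. In steps (i) and (ii), the constants implicit in $O(\cdot)$ depend only on $k$ and $\Lambda$, and $o(1)$ tends to zero as $J\to\infty$, uniformly in all other variables. Direct computation gives
$$\frac{\lambda_j}{\tau_j}=\frac{4^j}{2j},\qquad\lambda_j\le\beta_j,\qquad\lambda_{j+1}=o(\tau_j),\qquad\beta_{j+1}\le4^{-j}\beta_j,\tag{15}$$
$$\frac{\alpha_{j-1}}{\tau_{j-1}}\lambda_j=o(\alpha_j),\qquad\frac{\beta_{j-1}}{\lambda_{j-1}}\lambda_j=o(\beta_j).\tag{16}$$

For each $j>J$ take two waves. The first has parameter $\tau_j$, and its matrix sends $\mathbf e_i$ to $\alpha_j\mathbf e_i$ for $i\le k$. The second has parameter $\lambda_j$, and its matrix sends $\mathbf e_i$ to $\beta_j\mathbf e_{k+i}$ for $i\le k'$ and to $0$ otherwise. The second wave is omitted if $k'=0$. The size of this system is at most $2^{1-J}$. So, for large $J$, Proposition 1 gives a profile within $\eta$ of $u^0$.

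Fix $\omega\in K$ and set $y_i=0$ for $i>k'$. Equation (2) becomes
$$f_i(s,y)=\sum_{j>J}\alpha_j\cos\Big(\frac{s_i}{\tau_j}+\frac{Q_i(s,y)}{\sqrt{\tau_j}}\Big)\qquad(i\le k),\tag{17}$$
$$y_i=\sum_{j>J}\beta_j\cos\Big(\frac{s_i}{\lambda_j}+\frac{Q_{k+i}(s,y)}{\sqrt{\lambda_j}}\Big)\qquad(i\le k').\tag{18}$$
Both right sides, and all their partial sums, are Lipschitz in $y$ with constant $o(1)$. Hence equation (18), truncated at $j$, has a unique solution $y=Y_j(s)$. Let $F_j(s)$ be the right side minus the left side of (17), truncated at $j$ and evaluated at $(s,Y_j(s))$. In particular, $Y_J=0$ and $F_J(s^*)=0$.

The contraction property gives
$$|Y_j-Y_{j-1}|=O(\beta_j),\qquad\operatorname{Lip}Y_j=O(\beta_j/\lambda_j),\qquad\operatorname{Lip}F_j=O(\alpha_j/\tau_j).\tag{19}$$
More precisely, $Y_j-Y_{j-1}$ equals the $j$-th term of (18) up to $o(\beta_j)$. Likewise, $F_j-F_{j-1}$ equals the $j$-th term of (17) up to $O(\beta_j)=o(\alpha_j)$. Both terms are evaluated at $(s,Y_j(s))$. The uniform limits $Y=\lim Y_j$ and $F=\lim F_j$ exist, and $(s,Y(s))$ solves (17) and (18) whenever $F(s)=0$.

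(ii) *A tree of zeros.* Let $s^\circ$ be a zero of $F_{j-1}$, and consider the cube $s^\circ+[0,11\lambda_j]^k$. On this cube, $Q(s,Y_j(s))$ varies by $O(\beta_j)=o(\sqrt{\tau_j})$. By (16) and (19), there are therefore constants $\varphi_i,\varphi_i'$ such that, on the whole cube,
$$F_{j,i}(s)=\alpha_j\big[\cos(s_i/\tau_j+\varphi_i)+o(1)\big],\tag{20}$$
$$Y_{j,i}(s)=Y_{j-1,i}(s^\circ)+\beta_j\big[\cos(s_i/\lambda_j+\varphi_i')+o(1)\big].\tag{21}$$

Let $a\in\{1,\dots,\nu_j\}^k$. Apply the Poincaré-Miranda theorem to (21), in the first $k'$ variables, on a box whose faces make the cosines equal to $\pm1$. It gives a point $t^a\in s^\circ+[0,10\lambda_j]^k$ such that
$$Y_{j,i}(t^a)=Y_{j-1,i}(s^\circ)+\frac{\beta_ja_i}{2\nu_j}\quad(i\le k'),\qquad t_i^a=s_i^\circ+\frac{\lambda_ja_i}{\nu_j}\quad(i>k').\tag{22}$$
The same theorem, applied to (20), gives a zero of $F_j$ in $t^a+[0,10\tau_j]^k$. We call it the $a$-th child of $s^\circ$.

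Starting from $s^*$, we obtain a tree with $\nu_j^k$ children per parent at generation $j$. Each branch converges to a zero $s$ of $F$, and $(s,Y(s))\in B$ when $J$ is large. If the branch passes through the $a$-th child of $s^\circ$, then (15) and (19) give
$$|s-t^a|=O(\tau_j),\qquad|Y(s)-Y_j(t^a)|=O(j4^{-j}\beta_j).$$

By (19) and (22), points $t^a$ with distinct labels are separated by a constant multiple of $\lambda_j/\nu_j\ge j\tau_j/2$. If the labels differ in one of their first $k'$ entries, the values $Y_j(t^a)$ are separated by $\beta_j/(2\nu_j)\ge j^24^{-j}\beta_j/2$.

So, for large $J$, the limits $s,s'$ of two branches that split at generation $j$, with labels $a\ne a'$, satisfy
$$|s-s'|\ge\tau_j,\qquad\text{and}\qquad|Y(s)-Y(s')|\ge\beta_{j+1}\ \text{ if }a_i\ne a_i'\text{ for some }i\le k'.\tag{23}$$

(iii) *Dimension.* Fix such a $J$ and choose a branch uniformly at random. Put $\mu_j=\nu_{J+1}\cdots\nu_j$, so that $\log_2\mu_j=j^2+O(j\log j)$. Given a small $\delta$, let $j_1$ be the last index with $\tau_{j_1}>\delta$, and let $j_2$ be the last index with $\beta_{j_2+1}>\delta$. Then $j_1\le j_2$ and, as $\delta\to0$,
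$$\mu_{j_1}=\delta^{-1/2+o(1)},\qquad\mu_{j_2}=\delta^{-1+o(1)}.$$

By (23), all branches whose limit $s$ lies in a given set of diameter $\delta$ agree up to generation $j_1$. Their probability is at most $\mu_{j_1}^{-k}=\delta^{k/2+o(1)}$.

Now consider the branches for which $(s,Y(s))$ lies in a given set of diameter $\delta$. They also agree up to generation $j_1$. In addition, up to generation $j_2$, the parent determines the first $k'$ entries of the label. Their probability is thus at most
$$\mu_{j_1}^{-k}\,(\mu_{j_2}/\mu_{j_1})^{-k'}=\delta^{(k+k')/2+o(1)}.$$

By the mass distribution principle [8, Chapter 4], the limits $s$ form a set of dimension at least $k/2$, and the pairs $(s,Y(s))$ form a set of dimension at least $(k+k')/2$. The first set lies in a coordinate projection of $U(\omega)$. The bi-Lipschitz map $Q$ sends the second into $P(\omega)$. ∎

Three questions remain open. We do not know whether robust arcs occur when $\min\{m,\ell\}$ is $3$, $4$ or $5$. Theorem 1 and Corollary 2 determine the largest robust topological dimension only up to a constant factor. Finally, we do not know whether (10) holds for all continuous, convex and monotone preferences, without the condition on the Clarke superdifferential.
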